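# AN EXPONENTIAL LOWER BOUND FOR DETERMINISTIC METHODS ON WELL-CONDITIONED EQUATIONS AND COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Global linear rates for Newton and path-following methods depend on the dimension, on the conditioning of the Jacobian, and on a bound for the second derivative. We show that no deterministic method has a complexity bound polynomial in the first two alone. For each such method and each large $n$, there is a smooth diffeomorphism of $\Re^n$, whose Jacobian and inverse Jacobian have norm at most $n$ everywhere, on which the method needs $2^{\Omega(n^{1/11})}$ evaluations to decrease the residual at all. The method may use exact derivatives of all orders. A similar bound holds for complementarity problems that satisfy Tseng's regularity condition on the neighborhood in which his infeasible path-following method operates. These problems are not required to have the $P_0$-property. The hard maps preserve volume, and on volume-preserving maps a randomized method halves the residual in expected polynomially many evaluations. The main step is a deterministic online dimension reduction for Euclidean points, with distortion and dimension polylogarithmic in the number of points.

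## 1 Introduction

Given a smooth map $F:\Re^n\to\Re^n$, we are concerned with the equation $F(x)=0$ and with the complementarity problem (CP)

$$x\ge0,\qquad y\ge0,\qquad x^Ty=0,\qquad y=F(x).\tag{1}$$

Tseng [23] analyzed an infeasible interior path-following method for (1) whose iterates lie in

$$\mathcal N_\beta:=\{(x,y,\mu)>0:\ \beta_1\mu e\le Xy\le\beta_2\mu e,\ \|F(x)-y\|\le\beta_3\sqrt\mu\}$$

and have $\mu\le\mu^0$. His global linear convergence result [23, Proposition 1(b)] has two hypotheses. The first is a conditioning bound for the Newton system on $\mathcal N_\beta$, which the proof uses only for $\mu\le\mu^0$:

$$Yu+Xv=\xi,\quad F'(x)u-v=\zeta\quad\Longrightarrow\quad\max\{\|u\|,\sqrt\mu\,\|X^{-1}u\|\}\le\kappa\big(\|\xi\|/\sqrt\mu+\|\zeta\|\big).\tag{2}$$

The second is a smoothness bound:

$$\|F(x+u)-F(x)-F'(x)u\|\le\lambda\|u\|^2.\tag{3}$$

For fixed $\mu^0$ and fixed parameters of the method, the proof shows that $\mu$ is halved in a number of iterations polynomial in $n$, $\kappa$ and $\lambda$. For equations, the counterpart of (2) is Hadamard's condition, which we combine with a Lipschitz bound:

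$$\|F'(x)\|\le K,\qquad\|F'(x)^{-1}\|\le K\qquad\forall x\in\Re^n.\tag{4}$$

Under (4), $F$ is a diffeomorphism of $\Re^n$ [22], and both $F$ and $F^{-1}$ are $K$-Lipschitz. Global rates for Newton-type methods again involve $\lambda$ (see, e.g., [19]).

It is natural to ask whether $\lambda$ is needed. Existence, uniqueness and stability of the solution follow from (4) alone. For strongly monotone Lipschitz problems, the projection method converges linearly with no reference to $\lambda$. One might therefore expect that smoothing or secant information would remove $\lambda$ in general.

Known complexity results do not answer this question. The recent bounds in [5, 15] concern affine $F$, for which $\lambda=0$. The bounds in [24] concern smooth monotone problems. Exponential lower bounds are known for Brouwer fixed points [7] and for min-max problems [2], but they do not impose (4). A lower bound under (4) must hold even though the residual has no spurious stationary point and the homotopy path from any point $x$ to the solution has length at most $K\|F(x)\|$.

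In this paper we show that, for deterministic methods, $\lambda$ cannot be removed. Under (4), every such method needs $2^{\Omega(\min\{n^{1/8},K^{1/11}\})}$ evaluations in the worst case to find any point with a smaller residual than its starting point (see Proposition 1). A corresponding bound holds for CP under (2) (see Corollary 1). The hard maps have $\det F'\equiv1$. For such maps a random walk converges linearly at a cost polynomial in $n$ and $K$ (see Proposition 3), so deterministic and randomized complexity are exponentially far apart on this class. To our knowledge, no superpolynomial lower bound under (4) was known.

The lower bound has three limitations. It concerns deterministic methods only. It does not cover the subclass of uniformly $P$-functions. Finally, $\lambda$ is finite but uncontrolled in the hard instances, so a complexity bound polynomial in $\log\lambda$ is not excluded.

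The proof rests on an online version of the Johnson–Lindenstrauss lemma [9], in which each point may be chosen after the images of the earlier points have been seen (see Proposition 2). A fixed linear map cannot serve, since its kernel can be learned (also see [6]). Online embeddings of general metrics are studied in [3, 8, 21]. Against adaptive inputs they can require distortion polynomial in the number of points [21]. The deterministic Euclidean embedding in [3] has distortion depending on the ratio of the largest to the smallest distance, and it does not reduce dimension.

Several ingredients are borrowed. Resisting oracles are from [18], and answers with uninformative derivatives are used against deterministic methods in [10]. Extension by two shears is Klee's device [12] (see [16] for bi-Lipschitz extensions). Sums of bumps over scales go back to Nash [17] and Assouad [1], and our local norms are modeled on those of self-concordance theory [20]. We also use the ball carving argument of [13] and a harmonic sum argument like that of [4].

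We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $e$ for the vector of ones, and $X,Y$ for the diagonal matrices formed from $x,y$. The semidefinite order is $\preceq$. The singular values of $J$ are $\sigma_1(J)\ge\sigma_2(J)\ge\cdots$, padded with zeros. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. No attempt is made to optimize exponents.

## 2 Oracle Description and Lower Bounds

A *deterministic method* generates points $x^1,x^2,\dots$, where $x^1$ is given and $x^{t+1}$ is an arbitrary function of the values and the derivatives of all orders of the map at $x^1,\dots,x^t$. [Trial points of a line search, and the final output, are counted among the $x^t$. Arithmetic is exact and free.] Let $\mathcal G(n,K)$ be the class of $C^\infty$ maps of $\Re^n$ that satisfy (4), have Jacobian determinant 1, and have a bounded second derivative.

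**Proposition 1** *There is an absolute constant $C$ with the following property. Let $m\ge1$ be an integer, $n\ge Cm^8$ and $K\ge Cm^{11}$. For every deterministic method and every $x^1\in\Re^n$, there exists $G\in\mathcal G(n,K)$ for which the generated points satisfy*

$$\|G(x^1)\|=1,\qquad\|G(x^t)\|^2\ge1+\|x^t-x^1\|^2,\qquad t=1,\dots,2^m.$$

We deduce this from the following result, which is proved in Sections 3 and 4.

**Proposition 2** *Let $m\ge1$ be an integer and $N:=2^m$. There exist $D=O(m^8)$ and $L=O(m^{11})$ such that, for every $d$, some deterministic rule assigns to each sequence $p^1,\dots,p^N\in\Re^d$ a sequence $q^1,\dots,q^N\in\Re^D$, with $q^t$ depending only on $p^1,\dots,p^t$, and*

$$\|p^t-p^u\|\le\|q^t-q^u\|\le L\|p^t-p^u\|\qquad\forall t,u.$$

**Proof of Proposition 1.** Take $C$ large enough that $n>D$. We run the method and feed its points to the rule of Proposition 2. At $x^t$ we report the value

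$$y^t:=(q^t-q^1,0,\dots,0,1)\in\Re^n,$$

the Jacobian $I$, and zero for all higher derivatives. Then $\|y^1\|=1$ and $\|y^t\|^2\ge1+\|x^t-x^1\|^2$. It remains to find $G\in\mathcal G(n,K)$ with $G(x)=y^t+x-x^t$ near each $x^t$.

Let $V$ be a uniformly random subspace of dimension $\lfloor n/2\rfloor$. For a fixed vector, the projections onto $V$ and $V^\perp$ both retain at least half its norm, except with probability $O(\exp(-\Omega(n)))$ [9]. For large $C$ we can thus fix $V$ so that this holds for all differences $x^t-x^u$ and $y^t-y^u$. Write $x^t=(a^t,b^t)$ and $y^t=(\bar a^t,\bar b^t)$ in $V\times V^\perp$, and set

$$f(a^t):=\bar b^t-b^t,\qquad g(\bar b^t):=\bar a^t-a^t.$$

By the choice of $V$ and Proposition 2, these are well-defined functions on finite sets, with Lipschitz constants at most $4L$ and $4$.

Extend each function as a constant on a small ball about each point of its domain. This at most doubles its Lipschitz constant. Next extend it to the whole subspace by Kirszbraun's theorem, which preserves the constant, and mollify at a radius smaller than that of the balls. We obtain $C^\infty$ functions with bounded second derivatives, $\|f'\|\le8L$ and $\|g'\|\le8$. They are constant, with the prescribed values, near the original points.

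Let $G$ be the shear $(a,b)\mapsto(a,b+f(a))$ followed by the shear $(a,b)\mapsto(a+g(b),b)$. It has the required form near each $x^t$. Its Jacobian has determinant 1, and both $G'$ and its inverse have norm at most $9(1+8L)\le K$. ∎

The next corollary transfers the bound to problems on which the method of [23] converges globally and linearly. In it, $\beta:=(1/2,2,2)$, $\mu^0:=1$ and $x^1:=(n+3)e$.

**Corollary 1** *There is an absolute constant $c>0$ such that, for every large $n$ and every deterministic method started at $x^1$, there exists $F\in\mathcal G(n,n)$ with the following properties.*

*(a) The CP (1) has a unique solution, and (3) holds for some finite $\lambda$. The part of $\mathcal N_\beta$ with $\mu\le\mu^0$ is bounded and contains $(x^1,e/(n+3),\mu^0)$, and (2) holds on it with $\kappa=2n$.*

*(b) $\|\min\{x^t,F(x^t)\}\|\ge\|\min\{x^1,F(x^1)\}\|=1$ for all $t\le2^{cn^{1/22}}$.*

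**Proof.** For $G\in\mathcal G(n-1,\sqrt n/4)$, define

$$F(x):=\Big(G(z),\ x_n-n-2-\sqrt{1+\|z\|^2}\Big),\qquad z:=(x_1-x_n,\dots,x_{n-1}-x_n).$$

This is a composition of the linear shear $x\mapsto(z,x_n)$, a shear in the last coordinate, and $G$ acting on $z$. The Jacobians of the two shears and their inverses have norms at most $2\sqrt n$ and $2$, respectively. Hence $F\in\mathcal G(n,n)$.

One evaluation of $F$ and its derivatives can be simulated by one of $G$. So Proposition 1 lets us choose $G$ with $\|G(0)\|=1$ and $\|F(x^t)\|\ge1$ for all $t\le2^{cn^{1/22}}$. Note that $\|F(x^1)\|=1$ and

$$F_n(x)\ge-2\quad\Longrightarrow\quad x_n\ge n+\|z\|\quad\Longrightarrow\quad x\ge ne.\tag{5}$$

(a) By (5), the only solution of (1) is given by the zero of $F$. The bounded second derivative gives (3). The stated point is in $\mathcal N_\beta$ since $\|F(x^1)-e/(n+3)\|\le2$.

If $(x,y,\mu)\in\mathcal N_\beta$ and $\mu\le1$, then (5) gives $x\ge ne$, so $y\le2e/n$. Thus $F(x)$, and hence $x$, is bounded. Also $\|X^{-1}Y\|\le2/n^2\le1/(2n)$, so $\|(F'(x)+X^{-1}Y)^{-1}\|\le2n$. The system in (2) gives $(F'(x)+X^{-1}Y)u=\zeta+X^{-1}\xi$, and (2) follows because $\|X^{-1}\|\le1\le1/\sqrt\mu$.

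(b) If $\|\min\{x,F(x)\}\|<1$, then (5) applies, so the minimum equals $F(x)$ and $\|F(x)\|<1$. This fails at every $x^t$ in the stated range. At $x^1$ the minimum equals $F(x^1)$. ∎

## 3 Single-Scale Analysis

In this section we construct a smooth partition of unity near the points $p^1,\dots,p^N$, where $N=2^m$. Few of its functions overlap at any point, and later points never change it near an earlier one.

Each $p^t$ comes with an inner-product norm $|\cdot|_t$, and we write $E_t(a):=\{x:|x-p^t|_t<a\}$. An object is *known at time $t$* if it depends only on the first $t$ points and their norms. All choices below are made by rules fixed in advance.

**Lemma 1** *There are numbers $s=4m^2$ and $\Gamma=\Theta(m^2)$, with $\Gamma\ge1$, for which the following holds. Let $r>0$ and $\rho:=r/(64m)$, and assume*

$$E_t(r)\cap E_u(r)\ne\emptyset\quad\Longrightarrow\quad|\cdot|_u\le2|\cdot|_t.\tag{6}$$

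*Then there are at most $N^2$ smooth functions $w_\alpha\ge0$ on $\bigcup_tE_t(\rho)$ whose sum is 1. Each index $\alpha$ has a birth time $i$ and a center $c_\alpha\in\{p^1,\dots,p^i\}$, and the indices born at time $i$ and their centers are known at time $i$. Call $\alpha$ active at $x$ if $x$ is in the support of $w_\alpha$. For every $t$ and $x\in E_t(\rho)$:*

*(a) The restrictions of the $w_\alpha$ to $E_t(\rho)$ are known at time $t$, and they vanish for $\alpha$ born after $t$.*

*(b) At most $s$ indices are active at $x$. Each of them has $c_\alpha\in E_t(r)$ and $|x-c_\alpha|_t\le r$.*

*(c) $|w_\alpha'(x)v|\le\Gamma|v|_t/r$ and $|w_\alpha''(x)[v,\tilde v]|\le\Gamma^2|v|_t|\tilde v|_t/r^2$ for all $\alpha,v,\tilde v$.*

**Proof.** Derivatives on $E_t(\rho)$ are measured in $|\cdot|_t$. Fix a smooth nonincreasing $\chi:\Re\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[4,\infty)$. For a nonempty set $A\subset\{1,\dots,N\}$ and $a\in\{\rho,2\rho\}$, let

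$$\omega_{A,a}(x):=1-\chi\Big(\frac1m\log_2\sum_{u\in A}2^{4m\chi(|x-p^u|_u^2/a^2)}\Big).$$

This function equals 1 on $\bigcup_{u\in A}E_u(a)$ and vanishes outside $\bigcup_{u\in A}E_u(2a)$. By (6), each inner cutoff has first and second derivatives $O(1/\rho)$ and $O(1/\rho^2)$ on $E_t(\rho)$. Differentiating the logarithm of the sum shows that those of $\omega_{A,a}$ are $O(1/\rho)$ and $O(m/\rho^2)$.

*Selecting a time.* Let $z_0:=0$ and $z_i:=\omega_{\{1,\dots,i\},\rho}$. On $E_t(\rho)$ we have $z_i=1$ for all $i\ge t$, so all the $z_i$ are known there at time $t$.

Given $x$, consider the following random binary search, started with the interval $(0,N]$. On an interval $(i-1,i]$, it stops at $i$. On a longer interval with midpoint $i$, it passes to the left half with probability $\chi(12(1-z_i(x)))$, passes to the right half with probability $\chi(12z_i(x))$, and otherwise stops at $i$. Let $\pi_i(x)$ be the probability of stopping at $i$. [The search serves only to define the deterministic functions $\pi_i$.]

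The two moves require $z_i>2/3$ and $z_i<1/3$, respectively. Hence, on a neighborhood of any $x$, the search is confined to one branch, and at most $m+1$ of the $\pi_i$ are not identically zero.

Every interval $(l,l']$ reached has $z_l<1$ and $z_{l'}>0$, and a stop at a midpoint $i$ requires $0<z_i<1$. Thus, for $x\in E_t(\rho)$,

$$\pi_i(x)>0\quad\Longrightarrow\quad i\le t\ \text{ and }\ x\in\bigcup_{u\le i}E_u(2\rho).\tag{7}$$

Each $\pi_i$ is a sum of at most two products of at most $m$ factors. Its first and second derivatives are therefore $O(m/\rho)$ and $O(m^2/\rho^2)$.

*Selecting a cluster.* For each $i$, join $u,u'\le i$ when $E_u(5\rho)$ meets $E_{u'}(5\rho)$. Pick a vertex of this graph, and let $A_j$ be the graph ball of radius $j$ about it. There is a $j\le m$ with $|A_{j+1}|\le2|A_j|$. Make $A_j$ a cluster centered at the chosen vertex, delete $A_{j+1}$, and repeat in the remaining graph until it is empty.

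The clusters obtained are mutually nonadjacent and contain at least half of the vertices. Give them one color, and start again on the unclustered vertices with a new color. This partitions $\{1,\dots,i\}$ into clusters of radius at most $m$, using at most $m+1$ colors.

For each cluster $A$ of this partition, let $\alpha:=(i,A)$ have birth time $i$, let $c_\alpha$ be the point at the center of $A$, and set

$$w_\alpha:=\pi_i\,\omega_{A,2\rho}\Big/\sum_{A'}\omega_{A',2\rho}.$$

The sum is over the clusters of the same partition, and $w_\alpha:=0$ where it vanishes. By (7), the denominator is at least 1 on the support of $\pi_i$. So the $w_\alpha$ are smooth, sum to 1, and satisfy (a).

Clusters of one color give functions with disjoint supports. Hence the denominator has locally at most $m+1$ terms, and at most $(m+1)^2\le s$ indices are active at any point. It also follows that $w_\alpha'=O(m/\rho)$ and $w_\alpha''=O(m^2/\rho^2)$, which is (c).

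Finally, let $\alpha$ be active at $x\in E_t(\rho)$. Then $p^t$ is linked to $c_\alpha$ by at most $m+1$ steps in which consecutive ellipsoids of radius $5\rho$ meet. By (6), a step starting in $E_t(r)$ has $|\cdot|_t$-length at most $2\cdot5\rho+4\cdot5\rho=30\rho$. Induction along the steps gives $|c_\alpha-p^t|_t\le60m\rho$, and (b) follows. ∎

## 4 Multi-Scale Analysis

We build the embedding by perturbing the zero map at successively finer scales. Each perturbation separates pairs of points at its own scale, by moving their images in directions that the current Jacobian barely uses.

Two things could go wrong over many scales. The Lipschitz constant could grow, and the unused directions could run out. We prevent the first by measuring perturbations in the slack left by the Jacobian. We prevent the second by a damping term that decreases all singular values, up to a correction of low rank.

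For $J\in\Re^{D\times d}$ with $\|J\|<1$, let $P:=I-J^TJ$, $Q:=I-JJ^T$, and

$$|v|_J:=\|P^{1/2}v\|,\quad|a|_J^*:=\|Q^{-1/2}a\|,\quad|A|_J:=\|Q^{-1/2}AP^{-1/2}\|,\quad B(J):=JP,$$

for $v\in\Re^d$, $a\in\Re^D$ and $A\in\Re^{D\times d}$. The third norm is the operator norm between the first two. We have $|v|_J\le\|v\|$, $\|a\|\le|a|_J^*$ and $\|A\|\le|A|_J$. Also, $JP^{1/2}=Q^{1/2}J$, so $|B(J)|_J=\|J\|<1$.

**Lemma 2** *Let $\hat J=J+A$ with $\|J\|<1$ and $z:=|A|_J<1/3$, and let $\hat P,\hat Q$ correspond to $\hat J$. Then $\|\hat J\|<1$,*

$$(1-3z)P\preceq\hat P\preceq(1+3z)P,\qquad(1-3z)Q\preceq\hat Q\preceq(1+3z)Q,$$

*and $|B(\hat J)-B(J)|_J\le5z$.*

**Proof.** Write $A=Q^{1/2}ZP^{1/2}$. Then $\hat P=P^{1/2}(I-H)P^{1/2}$, where $H:=J^TZ+Z^TJ+Z^TQZ$ has norm at most $3z$. The argument for $\hat Q$ is symmetric. Since $B(\hat J)-B(J)=A\hat P+J(\hat P-P)$, the last norm in the lemma equals $\|ZP(I-H)-JH\|\le5z$. ∎

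With $s$ and $\Gamma$ as in Lemma 1, we fix

$$\eta:=\frac1{100s\Gamma},\qquad\epsilon:=\frac\eta{4000s},\qquad M:=N+3,\tag{8}$$

and we let $S$ be the least power of 2 with $S\ge16\Gamma/\epsilon$. Then $1/\eta=O(m^4)$, $\eta S=O(m^4)$, and $S\ge\max\{2048m,160s\}$.

The next lemma shows that damping keeps the number of non-negligible singular values logarithmic in the number $M$ of scales.

**Lemma 3** *Let $k\le M$, $J^0=0$ and, for $0\le l<k$,*

$$J^{l+1}=J^l-\eta B(J^l)+Z^l+\Lambda^l,\qquad|Z^l|_{J^l}\le5\eta\epsilon,\quad|\Lambda^l|_{J^l}\le\tfrac1{25},\quad\operatorname{rank}\Lambda^l\le s.\tag{9}$$

*Then the number of singular values of $J^k$ exceeding $20\epsilon$ is at most*

$$\nu:=\lceil128s(1+\ln M)/\eta\rceil+s\lceil2\ln(1/\epsilon)/\eta\rceil=O(m^7).$$

**Proof.** By Lemma 2, all $J^l$ have norm below 1. We first count the singular values above $1/2$, using the heights $h_i(J):=-\ln(1-\sigma_i(J)^2)$.

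Consider one step. Write $J:=J^l$, $J^a:=J-\eta B(J)$, $J^b:=J^a+Z^l$ and $J^+:=J^b+\Lambda^l$, and mark the corresponding $P,Q$ in the same way. The matrix $J^a$ has the singular vectors of $J$. Its singular values are $\phi(\sigma_i(J))$, where $\phi(\sigma):=\sigma-\eta\sigma(1-\sigma^2)$ is increasing on $[0,1]$ and satisfies

$$1-\phi(\sigma)^2\ge(1-\sigma^2)(1+\eta\sigma^2).$$

In particular, $P\preceq P^a$ and $Q\preceq Q^a$, so $|Z^l|_{J^a}\le5\eta\epsilon$. Lemma 2 then gives $|\Lambda^l|_{J^b}\le1/6$ and

$$h_i(J^b)\le h_i(J)-\ln(1+\eta\sigma_i(J)^2)+30\eta\epsilon.$$

Let $\gamma:=\eta/64$. The right-hand side is at most $h_i(J)-\gamma$ if $\sigma_i(J)\ge1/4$, and it is at most $0.1$ otherwise.

Next, $P^b-P^+=(J^b)^T\Lambda^l+(\Lambda^l)^TJ^+$ has rank at most $2s$. By Lemma 2, $P^+=(P^b)^{1/2}(I-H)(P^b)^{1/2}$, with $H$ symmetric, $\|H\|\le1/2$ and $\operatorname{rank}H\le2s$. Replacing $H$ by its positive part gives a matrix that is $\preceq$ both $P^b$ and $P^+$, and whose determinant is at least $2^{-2s}\det P^b$. Comparing ordered eigenvalues, we obtain numbers $b_i^l\ge0$ with

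$$h_i(J^{l+1})\le\max\{h_i(J^l)-\gamma,\,0.1\}+b_i^l,\qquad\sum_ib_i^l\le2s.$$

By induction,

$$h_i(J^k)\le0.1+\max_{0\le j<k}\Big\{\sum_{l=j}^{k-1}b_i^l-\gamma(k-1-j)\Big\}.$$

If $\sigma_i(J^k)>1/2$, then $h_i(J^k)>0.1+\gamma$. So $\sum_{l=j}^{k-1}b_i^l\ge\gamma(k-j)$ for some $j$, and hence $\sum_{l<k}b_i^l/(k-l)\ge\gamma$. Summing over $i$ shows that at most $2s(1+\ln M)/\gamma$ singular values of $J^k$ exceed $1/2$. The same holds for every earlier matrix.

It remains to lower the threshold. By Weyl's inequality and (9),

$$\sigma_i(J^l)\le\theta\le\tfrac12\quad\Longrightarrow\quad\sigma_{i+s}(J^{l+1})\le(1-3\eta/4)\theta+5\eta\epsilon.$$

After $j$ applications, the threshold $1/2$ has fallen to at most $10\epsilon+(1-3\eta/4)^j/2$, and the index has risen by $sj$. For $j=\lceil2\ln(1/\epsilon)/\eta\rceil$ this threshold is below $20\epsilon$. If $k\ge j$, we start the argument at $J^{k-j}$. Otherwise we start it at $J^0=0$ with threshold $10\epsilon$. ∎

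We can now describe the perturbations. Their target is $\Re^{D_0}$, where $D_0:=\nu+96s^2m=O(m^7)$.

**Construction 1** *Choose $r_0>0$, and let $r_k:=r_0S^{-k}$ and $W_0:=0$. For $k=0,\dots,M-1$, obtain $W_{k+1}$ from $W_k$ as follows.*

**Level $k$.** *Let $J_t^k:=W_k'(p^t)$. Apply Lemma 1 with $r=r_k$ and the norms $|\cdot|_{J_t^k}$. For each index $\alpha$, in order of birth, let $J_\alpha:=W_k'(c_\alpha)$ and choose a unit vector $a_\alpha$ such that*

*(i) $a_\alpha$ is in the span of the eigenvectors of $J_\alpha J_\alpha^T$ with eigenvalues at most $(20\epsilon)^2$;*

*(ii) $|a_\alpha^Ta_{\alpha'}|\le1/(4s)$ for every earlier index $\alpha'$ of this level.*

*Set*

$$W_{k+1}(x):=W_k(x)+\eta\sum_\alpha w_\alpha(x)g_\alpha(x),\qquad g_\alpha(x):=r_ka_\alpha-B(J_\alpha)(x-c_\alpha).\tag{10}$$

We use the subscript $k,t$ for the norms belonging to $J_t^k$, and we write $E_t^k(a)$ for the corresponding ellipsoids about $p^t$.

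**Lemma 4** *Construction 1 is well defined. For all $k\le M$ and all $t$, the map $W_k$ is smooth on $E_t^k(16r_k)$, its restriction to this set depends only on $p^1,\dots,p^t$, and on this set*

$$|W_k''(x)[v,\tilde v]|_{k,t}^*\le\frac{\epsilon\,|v|_{k,t}|\tilde v|_{k,t}}{16r_k},\qquad|W_k'(x)-J_t^k|_{k,t}\le\epsilon,\qquad\|W_k'(x)\|<1.\tag{11}$$

*Moreover, each sequence $J_t^0,\dots,J_t^M$ satisfies (9), and*

$$\|W_M(p^t)-W_k(p^t)\|\le8\eta r_k.\tag{12}$$

**Proof.** We argue by induction on $k$, the case $k=0$ being clear. Once $\|J_t^k\|<1$ is known, the first inequality in (11) implies the second by integration, and the third then follows from Lemma 2.

Assume the assertions other than (12) hold through level $k$, and write $r:=r_k$. If $x\in E_t^k(r)\cap E_u^k(r)$, Lemma 2 compares the norms at $p^t$ and at $p^u$ with the norm belonging to $W_k'(x)$. This gives (6), so Lemma 1 applies.

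By Lemma 3, the subspace in (i) has dimension $n'\ge96s^2m$. For a uniformly random unit vector in it, the absolute inner product with a fixed unit vector exceeds $1/(4s)$ with probability at most $2\exp(-n'/(32s^2))\le2\exp(-3m)$. Since $2N^2\exp(-3m)<1$, a vector satisfying (ii) exists. It is known at the birth time of $\alpha$. So Lemma 1(a) shows that $W_{k+1}$ is known on $E_t^k(r/(64m))$ at time $t$.

Fix $x$ in this ellipsoid. If $\alpha$ is active at $x$, then Lemma 1(b) and (11) give $|J_\alpha-J_t^k|_{k,t}\le\epsilon$. By Lemma 2 and (i),

$$|B(J_\alpha)-B(J_t^k)|_{k,t}\le5\epsilon,\qquad|B(J_\alpha)|_{k,t}\le2,\qquad|a_\alpha|_{k,t}^*\le2,\qquad|g_\alpha(x)|_{k,t}^*\le4r.\tag{13}$$

Differentiating (10) at $p^t$ gives

$$J_t^{k+1}=J_t^k-\eta B(J_t^k)+\eta\sum_\alpha w_\alpha\big(B(J_t^k)-B(J_\alpha)\big)+\eta\sum_\alpha g_\alpha w_\alpha'.$$

In the norm $|\cdot|_{k,t}$, the third term is at most $5\eta\epsilon$. The last term has rank at most $s$ and norm at most $4\eta s\Gamma=1/25$. This is (9).

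In particular, $|J_t^{k+1}-J_t^k|_{k,t}\le1/6$. By Lemma 2, $\|J_t^{k+1}\|<1$, and the vector norms at $p^t$ change by a factor of at most 2 between the two levels. Since $S\ge2048m$, it follows that $E_t^{k+1}(16r_{k+1})\subset E_t^k(r/(64m))$.

Differentiating (10) twice, and using (11), (13) and Lemma 1(c), we find that $W_{k+1}''(x)$ is bounded in the level-$k$ norms by

$$\big(\epsilon/16+\eta s(4\Gamma^2+4\Gamma)\big)/r\le\Gamma/(8r).$$

In the level-$(k+1)$ norms it is therefore bounded by $\Gamma/r\le\epsilon/(16r_{k+1})$. This completes the induction.

Lastly, (13) gives $\|W_{k+1}(p^t)-W_k(p^t)\|\le4\eta r_k$, and summing over levels gives (12). ∎

The next lemma shows that $W_M$ is Lipschitz on the whole sequence and separates the pairs whose distance matches one of its scales.

**Lemma 5** *Fix $t,u$, and let $v:=p^t-p^u$ and $\Delta_k:=W_k(p^t)-W_k(p^u)$.*

*(a) $\|\Delta_M\|\le\min\{(1+\eta S)\|v\|,\ 16\eta r_0\}$.*

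*(b) If $8r_k\le\|v\|<16r_k$ for some $0\le k<M$, then $\|\Delta_M\|\ge\eta\|v\|/(64s)$.*

**Proof.** (a) The second bound is (12) with $k=0$. If $|v|_{M,t}<16r_M$, then (11) gives $\|\Delta_M\|\le\|v\|$. Otherwise, let $k$ be the least index with $|v|_{k,t}\ge16r_k$, so that $\|v\|\ge16r_k$. If $k=0$, the second bound implies the first. If $k\ge1$, the segment from $p^t$ to $p^u$ lies in $E_t^{k-1}(16r_{k-1})$, and (11), (12) give

$$\|\Delta_M\|\le\|v\|+16\eta r_{k-1}\le(1+\eta S)\|v\|.$$

(b) Write $r:=r_k$ and $J:=J_t^k$. The segment lies in $E_t^k(16r)$, so $\|\Delta_k-Jv\|\le16\epsilon r$. If $|v|_{k,t}<4r$, then $\|Jv\|^2=\|v\|^2-|v|_{k,t}^2\ge48r^2$, and (12) gives $\|\Delta_M\|\ge6r$.

Suppose instead that $|v|_{k,t}\ge4r$. By (11) and Lemma 2, $|\cdot|_{k,t}\le2|\cdot|_{k,u}$. No index of level $k$ is active at both points, for Lemma 1(b) would then give $|v|_{k,t}\le3r$. Choose $\bar\alpha$ with $w_{\bar\alpha}(p^t)\ge1/s$, and let $a:=a_{\bar\alpha}$. By (ii),

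$$a^T\sum_\alpha\big(w_\alpha(p^t)-w_\alpha(p^u)\big)a_\alpha\ge\frac1s-\frac2{4s}=\frac1{2s}.$$

By (i) and (11), we have $\|J^Ta\|\le21\epsilon$, and $\|J_\alpha^Ta\|\le23\epsilon$ for every $\alpha$ active at $p^t$ or $p^u$. Hence $|a^T\Delta_k|\le352\epsilon r$. Also, if $\alpha$ is active at $x\in\{p^t,p^u\}$, then

$$|a^TB(J_\alpha)(x-c_\alpha)|\le\|J_\alpha^Ta\|\,|x-c_\alpha|_{J_\alpha}\le46\epsilon r.$$

Combining these estimates with (10), (12) and (8), we obtain

$$a^T\Delta_M\ge\frac{\eta r}{2s}-352\epsilon r-92\eta\epsilon r-\frac{16\eta r}S\ge\frac{\eta r}{4s}\ge\frac{\eta\|v\|}{64s}.\qquad∎$$

We now fill the gaps between the scales and remove the restriction on their range.

**Proof of Proposition 2.** Since a sequence can be lengthened by repeating its last point, we may assume that $m$ exceeds any given absolute constant.

Given $R>0$, run Construction 1 with $r_0=2^{-j}R/16$ for each $j=0,\dots,\log_2S-1$. Concatenate the outputs $W_M(p^t)$ and multiply by $64s/\eta$. The intervals $[8r_k,16r_k)$ of these runs cover $[2^{-M}R,R)$. By Lemmas 4 and 5, we obtain an online rule, of dimension $O(m^7\log m)$, under which two points at distance $\ell$ have images at distance

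$$\text{at most }L_0\min\{\ell,R\},\qquad\text{and at least }\ell\ \text{ if }\ 2^{-N-3}R\le\ell<R.\tag{14}$$

Here $L_0:=(64s/\eta)(1+\eta S)\sqrt{\log_2S}=O(m^{11})$.

Next we describe an online rounding. Given $\delta>0$, let $\psi_t$ move each point toward $p^t$ by the distance $2^{-t}\delta$, stopping at $p^t$ if it gets there. That is, $\psi_t(x)$ is $x$ minus the projection of $x-p^t$ onto the ball of radius $2^{-t}\delta$ about the origin. So $\psi_t$ is nonexpansive. The composition $\Psi:=\psi_1\circ\cdots\circ\psi_N$ is then nonexpansive and moves each point by less than $\delta$.

The map $\psi_{t+1}\circ\cdots\circ\psi_N$ moves points by at most $(2^{-t}-2^{-N})\delta$. Hence

$$\|x-p^t\|\le2^{-N}\delta\quad\Longrightarrow\quad\Psi(x)=\psi_1\circ\cdots\circ\psi_{t-1}(p^t).$$

Thus $\Psi(p^t)$ depends only on $p^1,\dots,p^t$, and points of the sequence within $2^{-N}\delta$ of each other have the same image.

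Let $\theta:=2^{-N-2}$. For each integer $b$, round the sequence with $\delta=\theta^{b+1}/4$, and apply the rule (14) with $R=\theta^b$ to the rounded sequence. Call the outputs $q_b^t$.

Consider $p^t\ne p^u$ at distance $\ell$, and choose $b$ with $\theta^{b+1}\le\ell<\theta^b$. The distances $\ell_j:=\|q_j^t-q_j^u\|$ have the following properties.

- For $j\le b-2$, we have $\ell_j=0$, since $\ell<\theta^{j+2}=2^{-N}\theta^{j+1}/4$.
- For all $j$, we have $\ell_j\le L_0\ell$.
- We have $\ell_b\ge\ell/2$, since the rounded points are at a distance in $[\ell/2,\ell]\subset[2^{-N-3}\theta^b,\theta^b)$.
- For large $m$, we have $\sum_{j\ge b+2}\ell_j\le2L_0\theta^{b+2}\le2L_0\theta\ell\le\ell/4$.

It follows that the series in

$$q^t:=4\Big(\sum_{j\text{ even}}(q_j^t-q_j^1),\ \sum_{j\text{ odd}}(q_j^t-q_j^1)\Big)$$

converge, and that $\|q^t-q^u\|\le16L_0\ell$. The component with the parity of $b$ gives $\|q^t-q^u\|\ge4(\ell/2-\ell/4)=\ell$. The vector $q^t$ has dimension $O(m^8)$ and depends only on $p^1,\dots,p^t$. ∎

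## 5 Randomized (Linear) Convergence Analysis

In this section we show that the restriction to deterministic methods in Proposition 1 is necessary for the class $\mathcal G(n,K)$. The method is the Metropolis ball walk, and the proof is the usual conductance argument, applied after a change of variables. We use two known facts.

(F1) If $\bar\pi$ is a log-concave probability measure on $\Re^n$ with mean zero, and $A_1,A_2,A_3$ is a measurable partition of $\Re^n$, then

$$\bar\pi(A_3)=\Omega\Big(\operatorname{dist}(A_1,A_2)\,\bar\pi(A_1)\bar\pi(A_2)\Big/\textstyle\int\|y\|\,d\bar\pi\Big).$$

This is the isoperimetric inequality of [11], in its log-concave form [25].

(F2) Suppose a lazy reversible Markov chain has stationary law $\pi$ and conductance $\Phi$, and its initial law is at most $H\pi$. Then its law after $k$ steps is within $\sqrt H(1-\Phi^2/2)^k$ of $\pi$ in total variation [14].

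**Proposition 3** *There is a randomized method that, given $K$, any $\bar x\in\Re^n$, and access to the values of any $G\in\mathcal G(n,K)$, finds $x$ with $\|G(x)\|\le\|G(\bar x)\|/2$ in an expected number $O(n^5K^4\ln(2nK))$ of evaluations.*

**Proof.** Assume $G(\bar x)\ne0$, and let $\tau:=\|G(\bar x)\|/(8n)$ and $\delta:=\tau/K$. Let $\pi$ have density proportional to $\exp(-\|G(x)\|/\tau)$. Since $G$ preserves volume, it maps $\pi$ to the law $\bar\pi$ with density proportional to $\exp(-\|y\|/\tau)$, for which $\int\|y\|\,d\bar\pi=n\tau$.

At each step, the walk stays put with probability $1/2$. Otherwise it proposes a uniform point in the ball of radius $\delta$ about the current point, and applies the Metropolis rule for $\pi$. Since $G$ is $K$-Lipschitz, each proposal is accepted with probability at least $1/3$. Two such balls with centers within $\delta/n$ share at least half of their volume. The corresponding transition laws therefore have a common part of mass at least $1/12$.

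Let $0<\pi(A)\le1/2$. Let $A_1\subset A$ and $A_2\subset\Re^n\setminus A$ consist of the points from which one step crosses to the other side with probability below $1/24$, and let $A_3$ be the rest. By reversibility, the stationary flow out of $A$ is at least $\pi(A_3)/48$. Also $\operatorname{dist}(A_1,A_2)\ge\delta/n$, so $\operatorname{dist}(G(A_1),G(A_2))\ge\tau/(nK^2)$.

Either $\pi(A_3)\ge\pi(A)/2$, or else $\pi(A_1)\ge\pi(A)/2$ and $\pi(A_2)\ge1/4$. In the second case we apply (F1) to the images of the three sets. In both cases $\pi(A_3)=\Omega(\pi(A)/(n^2K^2))$, so $\Phi=\Omega(1/(n^2K^2))$.

Start the walk uniformly in the ball of radius $\delta$ about $\bar x$. On this ball $\|G\|/\tau\le8n+1$. The normalizing constant of $\pi$ is $n!\,\tau^n$ times the volume of the unit ball. So we may take $H=n!\,K^n\exp(8n+1)$.

By (F2), the law of the walk is within $1/4$ of $\pi$ after $O(n^5K^4\ln(2nK))$ steps. By Markov's inequality, $\pi$ gives probability at least $3/4$ to the event $\|G(x)\|\le4n\tau=\|G(\bar x)\|/2$. Each run thus succeeds with probability at least $1/2$, and we repeat until one does. ∎

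Proposition 3 also applies to the problems of Corollary 1, whose solution is the zero of a map in $\mathcal G(n,n)$. Its proof uses volume preservation in an essential way, and we do not know whether randomized methods have polynomial complexity under (4) alone. Nor do we know whether the deterministic lower bound persists for uniformly $P$-functions with polynomially bounded Lipschitz constant and inverse modulus.
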